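# Learning a Pivotal Score with Exact Conditional Coverage: A Classification of Analytic Corrections under Piecewise Smooth Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction has exact conditional coverage when its score is pivotal, that is, independent of the features. In practice such a score must be learned, by fitting a monotone correction to a base score. We determine when learning can keep the coverage exact.

Consider any real-analytic family of corrections on connected parameter and feature domains. Assume that an unknown member makes the score pivotal, the feature law and the density of the corrected score being arbitrary. For methods that threshold the base score, with piecewise smooth decision boundaries and finite randomization, we prove a dichotomy.

If, up to changes of coordinates, all corrections move the score along one flow, for a time that is linear in finitely many known features, then exactly valid methods exist whose limiting distance to the oracle region is as small as desired. For every other family, there is a law in the model under which every exactly valid method of this type, at every sample size, returns a region of conditional probability zero or one.

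No additive or group structure is assumed: exactness forces it. For example, a linear mean can be learned exactly, and so can a log-linear scale, but the two together cannot.

## Introduction

Conformal prediction guarantees marginal coverage under exchangeability. Informative coverage conditional on the features is impossible without further assumptions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). It is natural to ask which assumptions make it possible.

Laplante (2026) answers this question for a fixed score. With i.i.d. data, the conditional and marginal coverages of split conformal prediction agree at all levels and sample sizes if and only if the score is independent of the features. His PIT-CP procedure therefore fits a monotone correction $h_\theta(x,\cdot)$ of a base score, using a mixture density network or a conditional normalizing flow. Once $\theta$ is estimated, the exact guarantee is replaced by a bound involving the estimation error.

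This leaves a basic question open. Suppose that the family $\{h_\theta\}$ does contain a correction making the score pivotal. Can some method exploit this and have exact conditional coverage without knowing $\theta$? The classical impossibility theorems do not apply, since the dependence on the features is now parametric. An analysis of the plug-in rule cannot settle the question either, since another method might make the estimation errors cancel.

We answer it for all analytic families, within a class of methods that includes ordinary training algorithms run with a fixed seed. The result has the form of the Pitman–Koopman–Darmois theorem: an exact finite-sample property, together with regularity, determines the shape of the model.

### Main Contributions

For analytic families and the regular methods of Section 1, we:

- prove that informative exact conditional coverage is attainable throughout the model if and only if the family is *linearizable*, and give a differential criterion for this property (Subsections 3.1 and 3.2).
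- show that exactness forces a Lie algebra attached to the family to be tangent to the decision boundary, and use this to exclude every other family (Subsection 3.3).
- construct an exactly valid method for each linearizable family. It needs no moment assumptions and remains marginally valid under misspecification (Section 4).
- identify the linearizable location–scale families, and show that two restrictions in the theorem cannot simply be removed (Section 5).

## 1 Theoretical Framework

### 1.1 Families of Corrections

Let $S=s(X,Y)$ be a real base score, for an outcome $Y$ of any dimension. We observe i.i.d. pairs $(X_i,S_i)$, $i\le n$, and a test feature $X_N$, where $N=n+1$. We call $\mathbf x=(x_1,\dots,x_N)$ the *design*. The level $\alpha\in(0,1)$ is fixed.

**Assumption 1 (Analytic Corrections).** The parameter space $\Theta$ and the feature space $\mathcal X\subseteq\mathbb R^d$ are connected open subsets of Euclidean spaces. The map $(\theta,x,s)\mapsto h_\theta(x,s)$ is real-analytic on $\Theta\times\mathcal X\times\mathbb R$. It satisfies $\partial_sh>0$, and each $h_\theta(x,\cdot)$ maps $\mathbb R$ onto $\mathbb R$.

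An analytic conditional CDF $F_\theta$ with positive density gives such a family through $h_\theta=\Phi^{-1}\circ F_\theta$, where $\Phi$ is the standard normal CDF. Scores in another open interval are covered by a fixed change of scale.

**Definition 1 (Pivotal Model).** The model $\mathcal P(h)$ consists of all laws of $(X,S)$ such that, for some $\theta$, the variable $h_\theta(X,S)$ is independent of $X$ and has a Lebesgue density.

That density and the law of $X$ are both unrestricted. An analyst who knew $\theta$ would need no further information to obtain exact conditional coverage.

### 1.2 Post-Processing Methods

A *method* returns $\widehat C(X_N)=\{y:s(X_N,y)\le\hat q\}$, and thus keeps the geometry of the base score. It draws $\hat q$ from finitely many measurable thresholds
$$q_l(\mathbf X,S_1,\dots,S_n)\in[-\infty,+\infty]$$
with probabilities $p_l(\mathbf X)$. This allows random sample splits and randomization between adjacent order statistics. The $n$ observations include any used for training.

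**Definition 2 (Regular Method).** A method is *regular* if, for every design and every $l$, there is a closed set $Z\subset\mathbb R^N$ of zero $n$-dimensional Hausdorff measure with the following property. Near each point outside $Z$, the function $(s_1,\dots,s_N)\mapsto\mathbb I\{s_N\le q_l\}$ agrees almost everywhere with a constant, or with the indicator of one side of a $C^1$ hypersurface.

**Remark 1.** Thresholds may be discontinuous. By $C^1$ cell decomposition, every threshold definable in an o-minimal expansion of the real field is regular (van den Dries, 1998). This includes finite compositions of arithmetic operations, comparisons, $\exp$, $\log$, $\Phi$, inversions and finite-dimensional minimizations (Speissegger, 1999). In particular, it includes networks built from these operations and trained for a fixed number of gradient steps with a fixed seed.

Let $\hat c=F_{S\mid X=X_N}(\hat q)$ be the realized conditional coverage.

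**Definition 3 (Exact Validity and Error).** A method is *exactly valid* if $\mathbb E_P[\hat c\mid X_N]=1-\alpha$ almost surely for every $P\in\mathcal P(h)$. Its error is
$$\mathcal E_P=\mathbb E_P|\hat c-(1-\alpha)|=\mathbb P\big(Y_N\in\widehat C(X_N)\,\triangle\,C^*(X_N)\big),$$
where $C^*$ thresholds the score at its true conditional $(1-\alpha)$-quantile.

Equality is the relevant requirement for conformal methods. If the marginal coverage equals $1-\alpha$, then conditional coverage at least $1-\alpha$ almost everywhere is already exact validity.

The *coin toss* takes $\hat q=+\infty$ with probability $1-\alpha$ and $\hat q=-\infty$ otherwise. It is always exactly valid, and its error is $2\alpha(1-\alpha)$.

## 2 Related Work

**Pivotal Scores.** Dewolf et al. (2023) relate conditional validity to pivotal scores in heteroscedastic regression. Laplante (2026) proves the equivalence from which we start. Estimated corrections are studied by Chernozhukov et al. (2021), Dheur et al. (2025) and Plassier et al. (2025), and recent conditional error bounds are given by Min et al. (2026) and Conrad et al. (2026). With an estimated correction, these conditional guarantees are approximate or asymptotic.

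**Distribution-Free Limits.** The impossibility results cited above, revisited through testing by Tibshirani et al. (2026), require validity under all distributions. Gibbs et al. (2025) obtain exact guarantees by weakening the target to a finite-dimensional class of covariate shifts. We keep the pointwise target and restrict the model.

**Exact Inference in Linear Models.** The cyclic permutation test of Lei and Bickel (2021) is exact in fixed-design linear models with exchangeable errors. Wen et al. (2022) and Li et al. (2026) develop further finite-sample valid tests in that setting. Our algorithm adapts the idea of Lei and Bickel, which is to make one weight vector remove the regression from several blocks at once. The main new result is the converse, over arbitrary analytic corrections.

**Characterization Theorems.** Lindley (1958) characterized one-parameter families that can be transformed to location form through an exact inferential property. Linnik (1968) excluded similar tests with regular boundaries, based on the sufficient statistics, in the Behrens–Fisher problem. We follow him in studying the boundary of an exact procedure.

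## 3 Theoretical Construction and Guarantees

### 3.1 Linearizable Families

**Definition 4 (Linearizable Family).** The family $h$ is *linearizable* if
$$h_\theta(x,s)=\Gamma_\theta\Big(\Psi_{-\langle\beta_\theta,\varphi(x)\rangle}\big(g(x,s)\big)\Big),\tag{1}$$
where:

- $g$ is analytic, and all maps $g(x,\cdot)$ and $\Gamma_\theta$ are increasing analytic diffeomorphisms of $\mathbb R$;
- $(\Psi_t)_{t\in\mathbb R}$ is the flow of a complete analytic vector field $v\not\equiv0$ on $\mathbb R$;
- $\varphi:\mathcal X\to\mathbb R^p$ is analytic, $p$ is finite, and $\beta_\theta\in\mathbb R^p$.

The map $g$ is a known preliminary correction, and $\Gamma_\theta$ has no effect on pivotality. The choice $v=1$ gives a linear location model, and $v(u)=u$ gives a log-linear scale model.

To test this property, fix any $\theta_0$ and write $h_\theta(x,s)=\tilde h_\theta(x,u)$ in the coordinate $u=h_{\theta_0}(x,s)$. The slope of the conditional quantile surfaces is then
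$$M_\theta=-\nabla_x\tilde h_\theta/\partial_u\tilde h_\theta.$$

**Proposition 1 (Differential Criterion).** *Under Assumption 1, $h$ is linearizable if and only if*
$$M_\theta(x,u)=v(u)\,\nabla f_\theta(x)$$
*for one analytic $v\not\equiv0$ and analytic functions $f_\theta$ spanning a finite-dimensional space.*

Appendix A.1 contains the proof.

### 3.2 The Classification

**Theorem 1 (Dichotomy).** *Let Assumption 1 hold.*

1. *Suppose that $h$ is linearizable. For every $\alpha\in(0,1)$ and every integer $L\ge1$, there are regular, exactly valid methods, one for each $n$, such that*
$$\limsup_{n\to\infty}\mathcal E_P\le L^{-1/2}\qquad\text{for every }P\in\mathcal P(h).$$
2. *Suppose that $h$ is not linearizable. There is a law $P^*\in\mathcal P(h)$ such that, for every $n$ and $\alpha$, every regular, exactly valid method satisfies*
$$\hat c\in\{0,1\}\quad P^*\text{-almost surely},\qquad \mathcal E_{P^*}=2\alpha(1-\alpha).$$

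The proof is in Appendix A.2.

In the second case, no amount of data improves on the coin toss under $P^*$. The features of $P^*$ are distributed along an analytic arc, and its corrected score is uniform on an interval. The theorem applies even when $\Theta$ is a short interval of the real line.

### 3.3 Decision Boundaries and Lie Brackets

The second part reduces to one-dimensional features. For $\mathcal X=\mathbb R$, define the transport between two features, its slope, and its sensitivity to the parameter:
$$t^\theta_{x,x'}=h_\theta(x',\cdot)^{-1}\circ h_\theta(x,\cdot),\qquad m_\theta=-\frac{\partial_xh_\theta}{\partial_sh_\theta},\qquad w^{\theta,k}_{x,x'}=\frac{\partial_{\theta_k}t^\theta_{x,x'}}{\partial_st^\theta_{x,x'}}.$$

We identify functions of $s$ with vector fields, with bracket $[A,B]=A\,\partial_sB-B\,\partial_sA$. Let $\mathfrak L$ be the real Lie algebra of functions of $(x,x',s)$ generated by all $w^{\theta,k}$ and all their derivatives in $\theta$.

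**Assumption 2 (Normal Position).** We have $\mathcal X=\mathbb R$, $0\in\Theta$ and $h_0(x,s)=s$. The function $b=\partial_{\theta_1}m_\theta|_{\theta=0}$ is positive on $I\times J$, where $I$ and $J$ are bounded open intervals.

**Definition 5 (Certificate).** A *certificate* for a design $\mathbf x\in I^N$ consists of a permutation $\pi$, a point $y\in J^N$ and a vector $\eta\in\mathbb R^N$ such that
$$\eta_N>0\ge\eta_{\pi^{-1}(N)},\qquad \sum_{i=1}^N\eta_i\,A(x_i,x_{\pi(i)},y_i)=0\quad\text{for all }A\in\mathfrak L.\tag{2}$$

**Lemma 1 (Informative Methods Have Certificates).** *Let Assumptions 1 and 2 hold, and consider a regular, exactly valid method. If $\mathbf x\in I^N$ has no certificate, then every threshold with $p_l(\mathbf x)>0$ lies outside $J$ for almost all $(s_1,\dots,s_n)\in J^n$.*

**Lemma 2 (Certificates Force Linearity).** *Let Assumptions 1 and 2 hold, and suppose that $h$ is not linearizable. After shrinking $I$ once, the designs in $I^N$ with a certificate form a Lebesgue null set for every $N$.*

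These lemmas are proved in Appendices A.4 and A.5.

The idea is as follows. Since the law of the corrected score is arbitrary, the coverage indicator must average to $1-\alpha$ over permutations of the corrected scores. Each jump of the indicator must therefore cancel a jump of a permuted copy, for every $\theta$. The two boundaries have to move together as $\theta$ varies, which gives (2). Lemma 2 shows that this is impossible whenever the transports fail to commute, or their flow times span an infinite-dimensional space.

## 4 Estimation Algorithm

Suppose that (1) holds, with $p\ge1$. Put $U=g(X,S)$. Let $\zeta$ be a primitive of $1/v$ on each component of $\{v\ne0\}$, and set $\zeta=0$ at the isolated zeros of $v$. Away from these zeros, $\zeta(\Psi_t(u))=\zeta(u)+t$.

> **Algorithm 1 (Exact Calibration of a Linearizable Family).**
>
> **Arrange.** If $n<L$, return the coin toss. Otherwise form rows $j=0,\dots,L$. Each row contains a *head* $(X_j^\circ,U_j^\circ)$ and $R$ batches of $(L+1)p$ *helpers* $(X_{jrl},U_{jrl})$. The head of row $0$ is the test point. Take $R$ as large as possible and discard the remaining observations.
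>
> **Balance.** Call batch $r$ *usable* if the system
> $$\sum_l\omega_{rl}\,\varphi(X_{jrl})=\varphi(X_j^\circ),\qquad j=0,\dots,L,$$
> has a solution, and take the solution of least norm. If fewer than three batches are usable, return the coin toss.
>
> **Fit.** For each row, let $\hat f_j$ be the unique solution of
> $$\sum_{r\text{ usable}}\tanh\Big(\sum_l\omega_{rl}\,\zeta(U_{jrl})-\hat f_j\Big)=0.$$
>
> **Calibrate.** Compute $V_j=\Psi_{-\hat f_j}(U_j^\circ)$ for $1\le j\le L$. Sort these values, and set $V_{(0)}=-\infty$ and $V_{(L+1)}=+\infty$. Round $(L+1)(1-\alpha)$ at random to an adjacent integer $K$ with the same mean.
>
> **Return** $\hat q=g(X_N,\cdot)^{-1}\big(\Psi_{\hat f_0}(V_{(K)})\big)$, where both maps fix $\pm\infty$.

The shared weights give the estimation error the same distribution in every row. Calibration then accounts for that error exactly.

**Theorem 2 (Exact Calibration).** *Let $h$ satisfy Assumption 1 and be linearizable. Algorithm 1 is regular, and its marginal coverage is at least $1-\alpha$ for any exchangeable data. For every $P\in\mathcal P(h)$, its coverage given the whole design equals $1-\alpha$, and $\limsup_n\mathcal E_P\le L^{-1/2}$.*

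The proof is in Appendix A.6.

## 5 Examples

### 5.1 Standard Corrections

**Corollary 1 (Location–Scale Families).** *Let $h_\theta=(s-\mu_\theta(x))/\sigma_\theta(x)$ satisfy Assumption 1, and fix $\theta_0$. The first case of Theorem 1 occurs if and only if at least one of the following holds:*

1. *each $\sigma_\theta/\sigma_{\theta_0}$ is constant in $x$, and the $\mu_\theta$ span a finite-dimensional space;*
2. *for some function $\mu_*$, each $h_\theta(x,\mu_*(x))$ is constant in $x$, and the $\log\sigma_\theta$ span a finite-dimensional space.*

The proof is in Appendix A.3.

Let $\xi$ be independent of $X$, with unknown density. The models $S=\beta X+\xi$ and $S=e^{\gamma X}\xi$ fall under the first case of Theorem 1. The model $S=\beta X+e^{\gamma X}\xi$ falls under the second, and so does its one-parameter submodel $\beta=\gamma$.

**Example 1 (A Mixture with One Parameter).** Let $F_\theta(s\mid x)=\varpi\Phi(s)+(1-\varpi)\Phi(s-1)$, where $\varpi=1/(1+e^{-\theta x})$. At $\theta=0$ this does not depend on $x$, so Proposition 1 can be checked in the coordinate $s$. The slope is
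$$-\partial_x\varpi\;\frac{\Phi(s)-\Phi(s-1)}{\varpi\Phi'(s)+(1-\varpi)\Phi'(s-1)}.$$
Its shape in $s$ changes with $\varpi$. This minimal mixture density network is therefore not linearizable.

### 5.2 Two Necessary Restrictions

**Example 2 (Unrestricted Randomization).** For scores in $(0,1)$ and $|\theta|,|X|<1$, let $S=\xi+\theta X\xi(1-\xi)$. The slope is
$$\theta s(1-s)-\theta^2xs(1-s)(1-2s)+O(\theta^3),$$
so the family is not linearizable. However, $\mathbb E[S\mid X]$ is affine in $X$.

Take $n=2$. If $X_3$ is not an affine combination of $X_1$ and $X_2$, use the coin toss. Otherwise let $\hat\mu$ be the same combination of $S_1$ and $S_2$, and choose a small $\delta>0$ depending on the design. Take $\hat q$ uniform on $(0,1)$ with probability $\delta$, equal to $+\infty$ with probability $1-\alpha-\delta(1-\hat\mu)$, and equal to $-\infty$ otherwise.

This rule is exactly valid, and $0<\hat c<1$ has positive probability under every law in the model. Thus the second part of Theorem 1 fails for unrestricted randomization.

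**Example 3 (Features with a Density).** On $\mathcal X=(-1,1)^2$, let $h_\theta=s+\theta(x^{(1)}+sx^{(2)})$ with $|\theta|<1$. The slope is $-\theta(1,s)/(1+\theta x^{(2)})$, so the family is not linearizable.

Take $n=1$ and $\alpha=1/2$. If $X_1^{(2)}=X_2^{(2)}$, use the coin toss. Otherwise there is a unique $c$ with $h_\theta(X_1,c)=h_\theta(X_2,c)$ for all $\theta$. With probability $1/2$ return $c$. In the remaining case, return $+\infty$ if $S_1>c$ and $-\infty$ if not.

This method is regular and exactly valid. If $X$ has a density, then $c$ has full support given almost any $X_2$, so $0<\hat c<1$ has positive probability. Hence, for $d>1$, the features of $P^*$ cannot always be given a density.

## Conclusion and Perspectives

For a fixed score, conditional validity amounts to pivotality. For a score learned within an analytic family by a regular method, informative exact validity throughout the model amounts to a linear regression along a single flow. Beyond this class, such methods must accept approximate or conservative coverage to be informative everywhere.

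The theorem concerns equality of coverage with an unknown law for the corrected score. It does not treat a known parametric law, and it gives no lower bound on the size of a nonzero coverage gap. We do not know whether regularity can be weakened to measurability. A classification for multivariate corrections is also open.

## Appendix A. Proofs

We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. The pullback of a field $Q$ by a diffeomorphism $t$ is $t^*Q=(Q\circ t)/\partial_st$.

For one-dimensional features, direct differentiation gives
$$\partial_{x'}\,t_{x,x'}^*Q=t_{x,x'}^*[m_\theta(x',\cdot),Q],\qquad \partial_{\theta_k}\,t_{x,x'}^*Q=[w^{\theta,k}_{x,x'},\,t_{x,x'}^*Q],\tag{3}$$
$$w^{\theta,k}_{x,x'}=\int_x^{x'}t_{x,u}^*\,\partial_{\theta_k}m_\theta(u,\cdot)\,du,\qquad w_{x,x''}=w_{x,x'}+t_{x,x'}^*w_{x',x''}.\tag{4}$$

### A.1 Proof of Proposition 1

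Suppose that (1) holds, and put $f_\theta=\langle\beta_\theta-\beta_{\theta_0},\varphi\rangle$. The level surfaces of $\tilde h_\theta$ are $u=\Gamma_{\theta_0}(\Psi_{f_\theta(x)}(e))$, for $e\in\mathbb R$. Their slope is $\nabla f_\theta$ times the image of $v$ under $\Gamma_{\theta_0}$, as required.

Conversely, if every $M_\theta$ vanishes, then (1) holds with $g=h_{\theta_0}$, $v=1$ and $\beta_\theta=0$. Otherwise, along any smooth path in $\mathcal X$, the level curves solve $du=v(u)\,df_\theta$. The transport from $x$ to $x'$ is therefore the flow of $v$ at time $f_\theta(x')-f_\theta(x)$.

These transports are defined on all of $\mathbb R$, and their times cover a neighborhood of zero. So $v$ is complete. For a fixed $x_0$ we obtain
$$\tilde h_\theta(x,u)=\tilde h_\theta\big(x_0,\Psi_{f_\theta(x_0)-f_\theta(x)}(u)\big).$$
This is (1), with $\varphi$ a basis of the span of the $f_\theta$. ∎

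### A.2 Proof of Theorem 1

The first part follows from Theorem 2. For the second, choose
$$\gamma(z)=x_0+\varrho\,(\sin\omega_1z,\dots,\sin\omega_dz),\qquad z\in\mathbb R,$$
with rationally independent $\omega_i$ and small $\varrho>0$. This analytic curve is dense in a cube contained in $\mathcal X$.

*The family $h_\theta(\gamma(z),s)$ is not linearizable.* Suppose it were, and use the coordinate $u$ of Proposition 1. Its slope would be $v(u)\tilde f_\theta'(z)$, with the $\tilde f_\theta$ spanning a finite-dimensional space.

By (3), $t_{x,x'}^*v=v$ for $x,x'$ on the curve. Density and analyticity extend this to all $x,x'\in\mathcal X$. Differentiating in $x'$ shows that each component of $M_\theta(x,\cdot)$ commutes with $v$, so it is a constant multiple of $v$.

Fix $u_0$ with $v(u_0)\ne0$. The point $t_{x_0,x}(u_0)$ is never a zero of $v$, so by connectedness it stays in one component of $\{v\neq0\}$. Therefore
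$$f_\theta(x)=\int_{u_0}^{t_{x_0,x}(u_0)}\frac{du}{v(u)}$$
is analytic and satisfies $M_\theta=v\nabla f_\theta$. Moreover $f_\theta\circ\gamma-\tilde f_\theta$ is constant. Restriction to the curve is injective on analytic functions, so the $f_\theta$ span a finite-dimensional space. Proposition 1 would make $h$ linearizable, a contradiction.

*Conclusion.* A regular, exactly valid method for $h$ gives one for the family on the curve. The slope of that family depends on $\theta$, since otherwise it would be linearizable. Choose $\theta_0$ at which some derivative of the slope in $\theta$ is not identically zero.

Translate, relabel and reflect the parameters as needed, and replace $s$ by $h_{\theta_0}(\gamma(z),s)$. These changes preserve regularity and give Assumption 2. Shrink $I$ as in Lemma 2.

Under $P^*$, let $X=\gamma(T)$ with $T$ uniform on $I$, and let $h_{\theta_0}(X,S)$ be independent of $T$ and uniform on $J$. By Lemmas 1 and 2, the transformed threshold is almost surely outside $J$. Hence $\hat c\in\{0,1\}$. Since $\mathbb E\hat c=1-\alpha$, the error is $2\alpha(1-\alpha)$. ∎

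### A.3 Proof of Corollary 1

Put $\tilde\mu=(\mu_\theta-\mu_{\theta_0})/\sigma_{\theta_0}$ and $\tilde\sigma=\sigma_\theta/\sigma_{\theta_0}$. Then
$$M_\theta=\nabla\tilde\mu+(u-\tilde\mu)\nabla\log\tilde\sigma.$$
This is affine in $u$, so in Proposition 1 we may take $v=1$ or $v=u-c$.

The first choice means that $\tilde\sigma$ is constant in $x$ and that $f_\theta=\tilde\mu$ up to a constant. The second means that $f_\theta=\log\tilde\sigma$ up to a constant and that $(c-\tilde\mu)/\tilde\sigma$ is constant in $x$. These are the two stated cases, with $\mu_*=\mu_{\theta_0}+c\sigma_{\theta_0}$. ∎

### A.4 Proof of Lemma 1

**Step 1: A pointwise identity.** Fix the design. Let $\phi(s_1,\dots,s_N)$ be the coverage indicator averaged over the randomization and over all orderings of the $n$ observed pairs. It is a finite positive combination of indicators $\phi_l$. Each $\phi_l$ satisfies Definition 2 and is nonincreasing in $s_N$.

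We polarize twice, as in Halmos (1946). First take $P_X=\sum_{i\le N}c_i\delta_{x_i}$ with positive weights. The coverage given $X_N=x_N$ is a homogeneous polynomial in $c$, equal to $(1-\alpha)(\sum c_i)^n$. The coefficient of $c_1\cdots c_n$ shows that $\phi$ has mean $1-\alpha$ at the fixed design, for every $\theta$ and every density of the corrected score.

Next take that density to be $\sum_{i\le N}c_ig_i$, for arbitrary densities $g_i$, and extract the coefficient of $c_1\cdots c_N$. Since products of densities determine a bounded function almost everywhere, for every $\theta$ we obtain
$$\sum_\pi\phi(T_{\theta,\pi}y)=N!\,(1-\alpha)\quad\text{for almost all }y,\qquad (T_{\theta,\pi}y)_{\pi(i)}=t^\theta_{x_i,x_{\pi(i)}}(y_i).\tag{5}$$

**Step 2: A piece of boundary.** Suppose that some threshold lies in $J$ on a subset of $J^n$ of positive measure. Let $\phi_1$ be its indicator and $Z$ its exceptional set.

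Some boundary hypersurface of $\phi_1$ in $J^N\setminus Z$ has a normal with nonzero last coordinate. Otherwise $\partial_N\phi_1=0$ on $J^N\setminus Z$ in the sense of distributions. Compact parts of $Z$ project onto closed null subsets of $\mathbb R^n$, so $\phi_1$ would be almost everywhere independent of $s_N$ on $J^N$, contrary to our supposition.

We can therefore choose a $C^1$ piece $\Sigma\subset J^N$ of this boundary whose outward unit normal $\eta(y)$ has $\eta_N(y)>0$. The sign follows from monotonicity.

**Step 3: Cancellation.** The exceptional sets have zero $n$-dimensional measure. So we can choose $y^0\in\Sigma$ such that no $T_{0,\pi}y^0$ belongs to any of them. Near each $T_{0,\pi}y^0$, the indicator $\phi_l$ is almost everywhere constant or has a single boundary hypersurface $\Sigma_{l,\pi}$.

Take $(y,\theta)\in\Sigma\times\Theta$ near $(y^0,0)$, and rescale (5) around $y$. Each term converges in $L^1_{\rm loc}$ to a constant or to the indicator of a half-space. A positive combination of these limits is constant. The half-space with outward normal $\eta(y)$ must thus be matched by a term $\phi_l\circ T_{\theta,\pi}$ with outward normal $-\eta(y)$. That term is nonincreasing in $y_{\pi^{-1}(N)}$, so $\eta_{\pi^{-1}(N)}(y)\le0$.

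For each $(l,\pi)$, the pairs $(y,\theta)$ where this match occurs form a relatively closed set. Finitely many such sets cover a neighborhood, so one has nonempty interior. On that interior, $T_{\theta,\pi}y\in\Sigma_{l,\pi}$. Differentiating this relation in $\theta_k$, and pulling the normal back by $T_{\theta,\pi}$, gives
$$\sum_i\eta_i(y)\,w^{\theta,k}_{x_i,x_{\pi(i)}}(y_i)=0.$$
By analyticity in $\theta$, this holds for all $\theta$, and for all derivatives in $\theta$, on a fixed open piece of $\Sigma$.

**Step 4: Brackets.** The map $A\mapsto\sum_iA(x_i,x_{\pi(i)},y_i)\,\partial_{y_i}$ preserves brackets. By Step 3 it sends the generators of $\mathfrak L$ to fields tangent to that piece of $\Sigma$.

A smooth field tangent to a $C^1$ hypersurface has a local flow preserving it, by existence of integral curves within the hypersurface and uniqueness in the ambient space. Commutators of such flows show that brackets are tangent as well. Hence all of $\mathfrak L$ is sent to tangent fields, and $(\pi,y,\eta(y))$ is a certificate. ∎

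### A.5 Proof of Lemma 2

#### Preliminaries

We use Lie's classification (see Olver, 1995, Chapter 2). A nonzero finite-dimensional Lie algebra of analytic vector fields on an interval is one-dimensional, or is the two-dimensional algebra $\mathfrak{aff}$ with a basis satisfying $[P,E]=E$, or is isomorphic to $\mathfrak{sl}_2(\mathbb R)$.

We also use the following *invariance principle*. Suppose that a path of pullbacks $T$ starts at the identity and solves one of the equations (3), with its driving field $m$ or $w$ in a finite-dimensional Lie algebra $\mathfrak a$. Then $T$ preserves $\mathfrak a$, and every linear form on $\mathfrak a$ that vanishes on brackets. Indeed, let $\tilde T$ solve the same equation as a matrix equation on $\mathfrak a$. For $Q\in\mathfrak a$, the field $T\tilde T^{-1}Q$ has zero derivative in the first case, and $T^{-1}\tilde TQ$ has zero derivative in the second. So $T=\tilde T$ on $\mathfrak a$.

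Write $b_x=b(x,\cdot)$ and
$$a_{x,x'}=w^{0,1}_{x,x'}=\int_x^{x'}b_u\,du.$$
On $I^2\times J$, the function $a$ is $x'-x$ times a positive analytic function. Every $A\in\mathfrak L$ vanishes on the diagonal $x=x'$, so $A/a$ is analytic there too.

Let $\mathfrak L_{x,x'}=\{A(x,x',\cdot):A\in\mathfrak L\}$, and let $D$ be the supremum of its dimension over $I^2$. Linear independence is witnessed by analytic determinants, so the dimension equals $D$ for almost every pair. By Lie's classification, $D\in\{1,2,3,\infty\}$. We discard the null set of designs that have a repeated point or a pair of smaller dimension.

Consider a certificate. Fixed points of $\pi$ contribute nothing to (2), and $N$ is not fixed. For each moved index $i$, write $a_i=a_{x_i,x_{\pi(i)}}$ and use the coordinate $z=\int_{y_i}^sds'/a_i(s')$. Let $\rho_i(A)$ be the germ at $z=0$ of $(A/a)(x_i,x_{\pi(i)},\cdot)$ in this coordinate.

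Each $\rho_i$ is a Lie algebra homomorphism into analytic germs, and $\rho_i(a)=1$. Thus $\operatorname{ad}_a$ acts as $d/dz$. Applying (2) to $\operatorname{ad}_a^kA$ for all $k\geq 0$ gives
$$\sum_i\lambda_i\rho_i=0,\qquad \lambda_i=\eta_i\,a_i(y_i),\qquad\lambda_N\ne0.\tag{6}$$

Call $j$ the *partner* of $N$ if $\pi$ exchanges $j$ and $N$. In that case $a_j=-a_N$, and the signs in (2) give
$$\lambda_j\lambda_N\ge0.\tag{7}$$

#### The case $D=\infty$

**Step 1: Two homomorphisms coincide.** We claim that
$$\sum_{i:\,\rho_i=\rho_N}\lambda_i=0.\tag{8}$$
The argument uses the usual filtration of a transitive Lie algebra (Guillemin and Sternberg, 1964).

Suppose that (8) fails. Merge equal homomorphisms in (6) and delete those with coefficient zero. This leaves a relation, with all coefficients nonzero, among $r$ distinct homomorphisms, one of which has infinite-dimensional image.

Consider the elements of $\mathfrak L$ whose $r$ germs all vanish to order at least $k$. Let $E_k\subseteq\mathbb R^r$ be the space of their coefficients of $z^k$. Differentiation gives $E_{k+1}\subseteq E_k$. Since $[z^k,z^l]=(l-k)z^{k+l-1}$, coordinatewise products satisfy $E_0E_l\subseteq E_{l-1}$ for $l\ge1$.

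No $E_k$ is zero, because otherwise the tuples of germs would be determined by finitely many coefficients. Hence $E=\bigcap_kE_k$ is nonzero, and $E_0E\subseteq E$.

The space $E_0$ contains $(1,\dots,1)$. It also separates coordinates: two homomorphisms that agree at $z=0$ on all of $\mathfrak L$ have the same derivatives there, so they are equal. Therefore $E_0$ generates the algebra $\mathbb R^r$, and $E$ is a nonzero ideal of it. So $E\subseteq E_0$ contains a coordinate vector. But $E_0$ is orthogonal to a vector with no zero entries. This contradiction proves (8).

By (8), some $j\ne N$ has $\rho_j=\rho_N$ and $\lambda_j\lambda_N<0$. By (7), $j$ is not a partner.

**Step 2: Such coincidences form a null set.** Step 3 provides $A,B\in\mathfrak L$ such that $\Lambda=(A/a,B/a)$ has a Jacobian, in $(x,s)$ or in $(x',s)$, that is not identically zero.

The ordered pairs $(N,\pi(N))$ and $(j,\pi(j))$ are not reverses of each other. Hence one of them has a first index absent from the other pair, and one has a second index absent from the other pair. Choose the index corresponding to the nonzero Jacobian, and freeze all other design points.

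As $s$ varies, $\Lambda$ traces a fixed null curve in $\mathbb R^2$ for the pair that does not contain this index. The equality $\rho_j=\rho_N$ implies that, for the pair that does contain it, a whole interval of values of $s$ is mapped into that curve.

For almost all frozen values, the analytic Jacobian is nonzero almost everywhere, so the preimage of the curve is null. Fubini's theorem shows that the designs concerned form a null set. There are only finitely many choices of $\pi$ and $j$.

**Step 3: A nonzero Jacobian exists.** Suppose that all these Jacobians vanish. Since $D>1$, some $A_1$ has $\partial_s(A_1/a)\not\equiv0$. Comparing each differential with $d(A_1/a)$ gives
$$d(A/a)\wedge d(B/a)=0\qquad\text{for all }A,B\in\mathfrak L.\tag{9}$$

Write the pair of features as $(x-\epsilon/2,\,x+\epsilon/2)$. Suppose that
$$A/a=\epsilon^pF+O(\epsilon^{p+1}),\qquad B/a=\epsilon^qG+O(\epsilon^{q+1}),$$
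where $p\ge1$, $q\ge0$, and $F,G$ are functions of $(x,s)$. The lowest term of (9) gives $pF\,dG=qG\,dF$. Hence, locally where $F\ne0$,
$$G=\text{constant}\cdot|F|^{q/p}.\tag{10}$$

The function $[a,A_1]/a=a\,\partial_s(A_1/a)$ is nonzero and vanishes on the diagonal. Applying (10) with $q=0$ shows that every $B/a$ is constant on the diagonal. For $B=w^{\theta,k}$, this says that $\partial_{\theta_k}m_\theta/b$ is constant in $(x,s)$. Therefore $m_\theta=c(\theta)b$, with $c(0)=0$ and $\partial_{\theta_1}c(0)=1$.

Use $c$ as the parameter along the first axis. By (3) and (4), the Taylor coefficients of the corresponding $w$, which belong to $\mathfrak L$, are iterated integrals of brackets, as in Magnus (1954). The first three are $a$ and
$$w_1=\int_{u_1<u_2}[b_{u_1},b_{u_2}],\qquad w_2=\int_{u_1<u_2<u_3}[b_{u_1},[b_{u_2},b_{u_3}]],$$
with all $u_i$ between the two features.

Let dots denote derivatives in $x$. On the ordered simplex in $[-\frac12,\frac12]^3$, the integrals of $u_3-u_2$, of $u_1(u_3-u_2)$ and of $\frac12(u_3^2-u_2^2)$ are $\frac1{24}$, $-\frac1{80}$ and $\frac1{240}$. Expansion at the midpoint therefore gives
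$$a=\epsilon b+O(\epsilon^3),\qquad w_1=\frac{\epsilon^3}6[b,\dot b]+O(\epsilon^5),$$
$$w_2-\tfrac14[a,w_1]=\frac{\epsilon^5}{240}\Big([b,[b,\ddot b]]-3[\dot b,[b,\dot b]]\Big)+O(\epsilon^6).$$

Define
$$\mathsf D=b\,\partial_s,\qquad \ell=\dot b/b,\qquad k_1=\mathsf D\ell,\qquad k_2=\mathsf Dk_1.$$
We have $\partial_x\mathsf D=\mathsf D\partial_x+\ell\mathsf D$ and $[Fb,Gb]=(F\mathsf DG-G\mathsf DF)b$. It follows that
$$[b,\dot b]=k_1b,\qquad[b,[b,\ddot b]]=(\dot k_2+k_1^2)b,\qquad[\dot b,[b,\dot b]]=(\ell k_2-k_1^2)b.$$
After division by $a$, the elements $w_1$, $[a,w_1]$ and $w_2-\frac14[a,w_1]$ thus begin with
$$\frac{\epsilon^2}6k_1,\qquad\frac{\epsilon^3}6k_2,\qquad\frac{\epsilon^4}{240}\big(\dot k_2-3\ell k_2+4k_1^2\big).$$

Suppose that $k_2\not\equiv0$. Work on a box where $k_1k_2\ne0$, and put $H=|k_1|^{-1/2}$. By (10), there are constants $c_1\ne0$ and $c_2$ with
$$k_2=c_1H^{-3},\qquad\dot k_2-3\ell k_2=c_2H^{-4}.$$
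The first identity says that $\mathsf DH$ is constant. The second then says that $\dot H+\ell H$ is constant. Consequently
$$0=\mathsf D(\dot H+\ell H)=\partial_x(\mathsf DH)+k_1H=k_1H,$$
which is impossible.

So $k_2\equiv0$. With primes denoting derivatives in $s$, the function $Q=(2bb''-b'^2)/b^2$ satisfies $\dot Q=2k_2/b^2=0$. Differentiating $2bb''-b'^2=Qb^2$ shows that all the $b_x$ solve one equation on $J$:
$$u'''=Qu'+\tfrac12Q'u.$$
Its solution space has dimension three, and substitution shows that it is closed under brackets. It contains every Taylor coefficient of $w^{\theta,k}_{x,x'}$ at $\theta=0$. By analyticity it contains every $w^{\theta,k}_{x,x'}$, and hence $\mathfrak L_{x,x'}$. This gives $D\le3$, a contradiction.

#### The cases $D=2$ and $D=3$

Every element $Q$ of $\mathfrak{aff}$ or $\mathfrak{sl}_2(\mathbb R)$ satisfies $\operatorname{ad}_Q^3=\kappa\operatorname{ad}_Q$ for some scalar $\kappa$, and some elements have $\operatorname{ad}_Q^3\ne0$. Choose $A,B\in\mathfrak L$ with $\operatorname{ad}_A^3B\not\equiv0$. Then
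$$\kappa(x,x')=\frac{\operatorname{ad}_A^3B}{\operatorname{ad}_AB}$$
is a nonzero meromorphic function that does not depend on $s$.

Each application of $\operatorname{ad}_A$ raises the order of vanishing on the diagonal. So $\kappa$ vanishes at generic diagonal points, and it cannot be a function of only one of its variables.

Write $\kappa_i=\kappa(x_i,x_{\pi(i)})$, and let $O$ be the set of moved indices other than $N$ and its possible partner. For $i\in O$, the pair $(N,\pi(N))$ has an index outside $(i,\pi(i))$. Thus, for almost every design, all the denominators are nonzero fields and $\kappa_i\ne\kappa_N$ for every $i\in O$. The element
$$C=\prod_{i\in O}(\operatorname{ad}_A^2-\kappa_i)\,\operatorname{ad}_AB$$
then belongs to the ideal $\mathfrak I=\bigcap_{i\in O}\ker\rho_i$, while $\rho_N(C)\ne0$.

If $N$ has no partner, this contradicts (6). If it has a partner $j$, then (6) and (7) give
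$$\rho_N=-c\,\rho_j\quad\text{on }\mathfrak I,\qquad c>0.\tag{11}$$

Suppose that $D=3$. By simplicity, $\rho_N(\mathfrak I)$ is the whole algebra, so it contains a nonzero bracket. Applying (11) to this bracket gives $c^2=-c$, a contradiction.

Suppose that $D=2$. For $Q\in\mathfrak L$, let $\chi_i(Q)$ be the trace of its adjoint action on $\mathfrak L_{x_i,x_{\pi(i)}}$. Since $C$ is a combination of brackets, $\rho_i[Q,C]=\chi_i(Q)\rho_i(C)$. Hence (11) gives $\chi_N=\chi_j$.

On the other hand, (4) gives $w_{x,x'}=-t_{x,x'}^*w_{x',x}$. By the invariance principle, $t_{x,x'}^*$ preserves $\mathfrak L_{x,x'}$ and its trace form. So $\mathfrak L_{x',x}=\mathfrak L_{x,x'}$, and $\chi_j=-\chi_N$ on the generators of $\mathfrak L$. Then $\chi_N$ vanishes on generators and on brackets, hence everywhere. This is false for $\mathfrak{aff}$.

#### The case $D=1$

**Step 1: A common algebra.** Each $w^{\theta,k}_{x,x'}$ is now a multiple of $a_{x,x'}$. Letting $x'\to x$ in (4), and using $m_0=0$, shows that $m_\theta(x,\cdot)$ is a multiple of $b_x$.

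Differentiate the second identity in (4) with respect to $\theta_1$ at zero. This gives
$$[a_{x,x'},a_{x',x''}]\in\operatorname{span}(a_{x,x'},a_{x',x''}).$$
Fix $x_0\in I$. Any two of the fields $a_{x_0,x}$ span a Lie algebra, so any finitely many of them do. Their total span $\mathfrak a$ therefore has dimension at most three. It is also the span of the $b_x$.

A nonzero element of $\mathfrak{sl}_2(\mathbb R)$ lies in at most two two-dimensional subalgebras, since these are the stabilizers of lines in $\mathbb R^2$. If $\dim\mathfrak a=3$, the analytic curve $x\mapsto a_{x_0,x}$ would thus lie in a union of two planes, hence in one plane, and could not span $\mathfrak a$. So $\dim\mathfrak a\le2$.

**Step 2: A linear relation.** Let $\chi$ be a nonzero linear form on $\mathfrak a$ that vanishes on brackets. If $\mathfrak a=\mathfrak{aff}$, normalize it by $\chi(P)=1$. Shrink $I$ so that $\chi(b_x)$ never vanishes, choose $x_0$ in the new interval, and put
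$$f_\theta(x)=\int_{x_0}^x\chi\big(m_\theta(u,\cdot)\big)\,du,\qquad V_{x,x'}=\frac{a_{x,x'}}{\chi(a_{x,x'})}.$$
The function $V$ has one strict sign on $I^2\times J$. The invariance principle and (4) give
$$w^{\theta,k}_{x,x'}=\partial_{\theta_k}\big(f_\theta(x')-f_\theta(x)\big)\,V_{x,x'}.$$

Since $f_0=0$, a certificate implies
$$\sum_i\nu_i\big(f_\theta(x_{\pi(i)})-f_\theta(x_i)\big)=0\quad\text{for all }\theta,\qquad\nu_i=\eta_iV_{x_i,x_{\pi(i)}}(y_i).$$
The coefficient of $f_\theta(x_N)$ is $\nu_{\pi^{-1}(N)}-\nu_N$, which is nonzero by (2).

If the $f_\theta$ span an infinite-dimensional space, some determinant $\det(f_{\theta^{(j)}}(x_i))_{i,j\le N}$ is a nonzero analytic function of the design. It vanishes at every design with a certificate, and the lemma follows.

**Step 3: The span is infinite-dimensional.** If $\dim\mathfrak a=1$, then $m_\theta=f_\theta'\,v$ for a fixed field $v$, and this extends to all $x\in\mathbb R$ by analyticity. A finite-dimensional span would make $h$ linearizable by Proposition 1.

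Now let $\mathfrak a=\mathfrak{aff}$. Then $m_\theta(x,\cdot)=f_\theta'(x)(P+\psi(x)E)$, where $\psi$ is nonconstant and does not depend on $\theta$. Put $\sigma=e^{f_\theta}$. Solving the first equation in (3) gives
$$t_{x_0,x}^*E=\sigma(x)E,\qquad t_{x_0,x}^*P=P-\Big(\int_{x_0}^x\psi\sigma'\Big)E.$$

Write $V_{x_0,x}=P+c(x)E$. This field is fixed by $t_{x_0,x}^*$, by the invariance principle applied to the one-dimensional algebra $\mathfrak L_{x_0,x}$. Hence $c\,(\sigma-1)=\int_{x_0}^x\psi\sigma'$, and differentiation gives
$$(\psi-c)\,\sigma'=c'\,(\sigma-1).$$

The coefficients do not depend on $\theta$. They are not both identically zero, since $\psi$ is nonconstant. The analytic solutions $\sigma-1$ therefore form a space of dimension at most one, and
$$f_\theta(x)=\log\big(1+B_\theta\,r(x)\big)$$
for a fixed function $r$ and scalars $B_\theta$.

Because $\partial_{\theta_1}f_\theta'|_{\theta=0}=\chi(b_x)\ne0$, the function $r$ is nonconstant and $B_\theta$ takes an interval of values. The functions $\log(1+Br)$ with distinct nonzero $B$ are linearly independent, since their derivatives in $r$ have distinct poles. The span is again infinite-dimensional. ∎

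### A.6 Proof of Theorem 2

Define $V_0=\Psi_{-\hat f_0}(U_0^\circ)$. When the coin toss is not used, the test point is covered exactly when $V_0\le V_{(K)}$.

**Marginal coverage.** Permuting the rows leaves the usable batches and their weights unchanged, and it permutes $V_0,\dots,V_L$. Given that the coin toss is not used, these variables are therefore exchangeable. The coverage is at least $\mathbb EK/(L+1)=1-\alpha$. The coin toss has coverage $1-\alpha$.

**Conditional coverage.** Under the model, $U=\Psi_{\langle\beta,\varphi(X)\rangle}(\xi)$, where $\xi$ is independent of $X$ and has a density. The balance equations give $\hat f_j=\langle\beta,\varphi(X_j^\circ)\rangle+\delta_j$, where $\delta_j$ solves
$$\sum_{r\text{ usable}}\tanh\Big(\sum_l\omega_{rl}\,\zeta(\xi_{jrl})-\delta_j\Big)=0.$$
Thus $V_j=\Psi_{-\delta_j}(\xi_j^\circ)$. Given the design, these variables are i.i.d. with a continuous law, so the coverage equals $1-\alpha$.

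**Limiting error.** The stacked vectors $(\varphi(X_{jrl}))_{j=0}^L$ and $(\varphi(X_j^\circ))_{j=0}^L$ are i.i.d. in $\mathbb R^{(L+1)p}$. With positive probability, the vectors of one batch span the linear hull of their support. Hence, given almost any head features, a batch is usable with positive probability.

Given the head features, the batches are i.i.d. For a usable batch, the law of $\sum_l\omega_{rl}\zeta(\xi_{jrl})$ does not depend on $j$. Since $\tanh$ is bounded and strictly increasing, the law of large numbers shows that all $\delta_j$ converge in probability, as $R\to\infty$, to a common finite limit.

Let $G$ be the CDF of $\xi$. Then $\hat c=G(\Psi_{\delta_0}(V_{(K)}))$ converges in probability to the $K$-th order statistic of the $L$ independent uniform variables $G(\xi_j^\circ)$, with the conventions $0$ for $K=0$ and $1$ for $K=L+1$. Given $K$, this limit has mean $K/(L+1)$ and variance at most $1/(4(L+2))$. Bounded convergence gives
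$$\limsup_n\mathcal E_P\le\frac1{2\sqrt{L+2}}+\frac1{2(L+1)}\le L^{-1/2}.$$

**Regularity.** Fix a design with at least three usable batches, and work in the coordinates $U$. Consider the locally finite family of hyperplanes on which a helper coordinate is a zero of $v$. Off these hyperplanes, $(V_0,\dots,V_L)$ is a smooth submersion, since each $V_j$ has a positive derivative in its own head and does not depend on the other heads.

Approach a point lying on exactly one hyperplane from either side. The affected $\tanh$ term tends to $\pm1$, unless its weight is zero. At least two other terms remain, so the estimating equation keeps a finite root. All $V_j$ therefore extend continuously from each side.

Let $Z$ consist of:

- the points on two or more hyperplanes;
- the points on one hyperplane with a one-sided tie $V_0=V_j$ for some $j\ge1$;
- the points on no hyperplane where $V_0$ ties with two other values.

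This set is closed and has zero $n$-dimensional Hausdorff measure. Outside it, the coverage indicator is locally almost everywhere constant, or changes across a single hyperplane or a single smooth hypersurface $\{V_0=V_j\}$. The method is therefore regular. ∎
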